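# A QUADRATIC MEMORY THRESHOLD AT POLYNOMIAL ACCURACY FOR CONVEX MINIMIZATION OVER SPLIT EQUILIBRIUM AND MULTIVALUED FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex minimization in $\mathbb R^d$ over the solutions of a split equilibrium problem that are common fixed points of finitely many multivalued demicontractive mappings with the endpoint condition. A call to a mapping returns an arbitrary element of its value, and this choice may change from call to call. For normalized data, a switching hybrid steepest-descent scheme reaches accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ calls and $O(d\ln\frac1\varepsilon)$ bits of memory. A cutting-plane method does so with $O(d\ln\frac1\varepsilon)$ calls and $O(d^2\ln^2\frac1\varepsilon)$ bits. We prove that, for fixed $a,\delta>0$ and $\varepsilon\ge d^{-a}$, every deterministic or randomized method with at most $d^{2-\delta}$ bits needs $\Omega(\varepsilon^{-2})$ calls, even for a single compact-valued contraction. For $\varepsilon\ge e^{-d^{o(1)}}$ it needs $\varepsilon^{-2+o(1)}$ calls. The same bounds hold for convex feasibility with a time-dependent separation oracle, where they raise the exponents in Blanchard's memory–query tradeoffs to the optimal value $2$.

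**Key Words and Phrases:** Hybrid steepest descent method, split equilibrium problem, multivalued demicontractive mapping, convex feasibility, oracle complexity, memory lower bound.

**2020 Mathematics Subject Classification:** 47H10, 47H04, 90C25, 68Q17.

## 1. Introduction

Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H_1$, and let $\Phi:\mathcal H_1\to\mathbb R$ be convex and differentiable. The hybrid steepest-descent approximants (HSDA) of Yamada [18],
$$t_{k+1}=St_k-\alpha_{k+1}\Phi'(St_k),\tag{1.1}$$
minimize $\Phi$ over the fixed point set of a nonexpansive mapping $S$, under suitable conditions, without projecting onto that set. Maingé [12] adapted them to demicontractive mappings.

The equilibrium problem [6] for $G_1:\mathcal D\times\mathcal D\to\mathbb R$ asks for $u\in\mathcal D$ such that $G_1(u,v)\ge0$ for all $v\in\mathcal D$. We write $EP(G_1)$ for its solution set. Let $G_2$ be a bifunction on a closed convex subset $Q$ of a second Hilbert space $\mathcal H_2$, and let $\ell:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split equilibrium problem (SEP) has the solution set
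$$\Omega:=\{u\in EP(G_1):\ell u\in EP(G_2)\}.$$
Arfat, Khan and Kumam [1] proposed an HSDA for the problem
$$\text{minimize }\Phi\text{ over }\Pi:=\Omega\cap\bigcap_{j=1}^N Fix(S_j),\tag{1.2}$$
where the $S_j$ are multivalued and demicontractive. Their scheme uses $S_j$ only by receiving an arbitrary element of $S_jy$ at a point $y$ of its choice. We refer to this operation as a *call*.

Schemes of this kind carry one vector from step to step. Shrinking projection methods [2, 16] keep every half-space that they generate. In $\mathbb R^d$, cutting-plane methods turn such stored information into linear convergence [11, 14], at the price of about $d^2$ stored numbers. Inertial, multi-step and limited-memory schemes lie between these extremes. This suggests the following question:

*How much must a method remember in order to solve (1.2) with substantially fewer calls than a steepest-descent scheme?*

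Dimension-free lower bounds [14] do not answer it, since they require $d$ to be at least of order $\varepsilon^{-2}$, where $\varepsilon$ is the accuracy. Woodworth and Srebro [17] raised the corresponding question for convex optimization. Marsden, Sharan, Sidford and Valiant [13] showed that limited memory forces a superlinear number of queries. Their result was extended to memory $d^{2-\delta}$ in [4, 7], with bounds that stay below $d^2$ queries.

The closest earlier work, and the strongest known to us, is that of Blanchard [3]. It concerns finding, from a separation oracle, a point of a convex set that lies in the unit ball and contains a ball of radius $\varepsilon\ge e^{-d^{o(1)}}$. With fewer than $d^{1+\mu}$ bits, deterministic and randomized methods need respectively
$$d^{-0.01\mu}\,\varepsilon^{-\frac{2(1-\mu)}{1+1.01\mu}+o(1)}\quad(0\le\mu\le1),\qquad d^{-2\mu}\,\varepsilon^{-2(1-4\mu)+o(1)}\quad(0\le\mu\le\tfrac14)\tag{1.3}$$
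queries. Both exponents fall from $2$ to $0$ as the memory grows. This leaves room for a gradual tradeoff, and for a randomized method with $d^{5/4}$ bits and a number of queries polynomial in $d$ and $\ln\frac1\varepsilon$.

We rule out both possibilities. For $\varepsilon\ge d^{-a}$, every randomized method with $d^{2-\delta}$ bits needs order $\varepsilon^{-2}$ calls, and a switching HSDA attains this order. For each $\kappa\ge1$ and small $\varepsilon$, even $d^2/\ln^{\kappa+1}\frac1\varepsilon$ bits force $\varepsilon^{-2+2/\kappa}$ calls, provided that this number of bits is at least $d\ln d$. Nothing is assumed about the form of the iteration. As in [3], the answer given at a point may change between calls, and this is where multivaluedness enters.

Two ideas are taken from earlier work. The first, from [13], is that robustly independent vectors which a random matrix almost annihilates are expensive to remember. The second, from [3], is a hierarchy of random subspaces that are probed through smaller subspaces renewed at different rates. The new ingredient is Lemma 3.1. By rerunning the method with independent copies of a probe, it confines the relevant queries near a small subspace that is independent of that probe. This avoids the loss of a power of the memory size at each level.

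Section 2 fixes the computational model and collects auxiliary facts. Section 3 proves the lower bound and the upper bounds that accompany it. Section 4 treats contractions and convex feasibility, and Section 5 concludes.

## 2. Preliminaries

From now on $\mathcal H_1=\mathbb R^d$ with $d\ge2$. We denote by $\mathcal P_C$ the metric projection onto $C$, by $\mathcal{CB}(\mathcal D)$ the family of nonempty closed bounded subsets of $\mathcal D$, and by $H$ the Hausdorff metric.

**Definition 2.1.** Let $S:\mathcal D\to\mathcal{CB}(\mathcal D)$ and suppose that $Fix(S):=\{u:u\in Su\}$ is nonempty. The mapping $S$ satisfies the *endpoint condition* if $Su=\{u\}$ for all $u\in Fix(S)$. It is *$\eta$-demicontractive*, where $\eta\in[0,1)$, if
$$H(Sx,Su)^2\le\|x-u\|^2+\eta\operatorname{dist}(x,Sx)^2\qquad(x\in\mathcal D,\ u\in Fix(S)).$$
It is a *$\theta$-contraction*, where $\theta\in(0,1)$, if $H(Sx,Sy)\le\theta\|x-y\|$ for all $x,y\in\mathcal D$.

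The first two properties together give
$$\|w-u\|^2\le\|x-u\|^2+\eta\|x-w\|^2\qquad(w\in Sx,\ u\in Fix(S)).\tag{2.1}$$

**Assumption 2.2.** For all $x,y,z$ in its domain, the bifunction $G$ satisfies:

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{\tau\downarrow0}G(\tau z+(1-\tau)x,y)\le G(x,y)$;
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

Under this assumption, for each $m>0$ and each $x$ there is a unique point $z=T^G_mx$ of the domain such that $G(z,y)+\frac1m\langle y-z,z-x\rangle\ge0$ for all $y$ in the domain. The mapping $T_m^G$ is firmly nonexpansive, and its fixed point set is $EP(G)$ [8]. Fix $m>0$ and $\hbar>0$ with $\hbar\|\ell\|^2\le1$, and put
$$V:=T^{G_1}_m\big(I-\hbar\ell^*(I-T_m^{G_2})\ell\big).$$

We regard $N$ and $\eta$ as fixed and impose the following conditions, whose numerical bounds only fix the scale.

- (C1) $G_1$ and $G_2$ satisfy Assumption 2.2, and each $S_j$ is $\eta$-demicontractive with the endpoint condition.
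- (C2) Problem (1.2) has a solution $\bar u$ with $\|\bar u\|\le1$.
- (C3) $\|\Phi'(x)\|\le1$ whenever $\|x\|\le4$.

A point $y\in\mathcal D$ is an *$\varepsilon$-solution* if
$$\|y-Vy\|\le\varepsilon,\qquad\max_j\operatorname{dist}(y,S_jy)\le\varepsilon,\qquad\Phi(y)\le\Phi(\bar u)+\varepsilon.\tag{2.2}$$

**Definition 2.3.** A *method with $B$ bits and $n$ calls* has a random seed $\omega$ and states $s_k\in\{0,1\}^B$, with $s_0$ fixed. For $k=0,\dots,n-1$, it

1. computes an index $j_k$ and a point $q_k\in\mathcal D$ from $(k,s_k,\omega)$;
2. receives a point $w_k\in S_{j_k}q_k$;
3. computes $s_{k+1}$ from $(k,s_k,w_k,\omega)$.

It then computes its output $q_n$ from $(s_n,\omega)$. The computations are arbitrary Borel maps, which may depend on all the data except the $S_j$. The answers have the form $w_k=\pi_{k,j_k}(q_k)$, where the *selections* $\pi_{k,j}(x)\in S_jx$ are fixed in advance, independently of $\omega$.

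Thus only the information carried between calls is charged. Let $\mathcal N(d,B,\varepsilon)$ be the least $n$ such that, for every choice of the known data, some method with $B$ bits and $n$ calls outputs an $\varepsilon$-solution with probability at least $\frac12$, for all $S_j$ compatible with (C1)–(C3) and all selections. If there is no such $n$, put $\mathcal N(d,B,\varepsilon)=\infty$.

For the upper bounds we combine the three operations of the scheme in [1] by Polyak's switching rule [15]. Put $\gamma:=(1-\eta)/2$. Given $t$, let $y:=Vt$, call for $w^{(j)}\in S_jy$ in turn, and set
$$t^+:=\begin{cases}y,&\text{if }\|t-y\|>\varepsilon;\\ (1-\gamma)y+\gamma w^{(j)},&\text{if }\|t-y\|\le\varepsilon\text{ and }j\text{ is the first index with }\|w^{(j)}-y\|>\varepsilon;\\ y-\varepsilon\Phi'(y),&\text{otherwise.}\end{cases}\tag{2.3}$$
In the third case we call $y$ a *candidate*.

**Lemma 2.4.** *Assume (C1)–(C3) and let $\|t\|\le2$. Then either $y$ is a candidate and an $\varepsilon$-solution, or*
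$$\|t^+-\bar u\|^2\le\|t-\bar u\|^2-\gamma^2\varepsilon^2.\tag{2.4}$$

*Proof.* For $x,x'\in\mathbb R^d$ and $z:=(I-T_m^{G_2})\ell x-(I-T_m^{G_2})\ell x'$, we have
$$\langle\hbar\ell^*z,x-x'\rangle\ge\hbar\|z\|^2\ge\|\hbar\ell^*z\|^2.$$
Hence $V$ is a composition of two firmly nonexpansive mappings, both of which fix $\bar u$. It follows that $V$ is nonexpansive and
$$\|y-\bar u\|^2\le\|t-\bar u\|^2-\tfrac12\|t-y\|^2.$$
This settles the first case of (2.3). In the second case, (2.1) gives
$$\|t^+-\bar u\|^2\le\|y-\bar u\|^2-\gamma(1-\gamma-\eta)\|w^{(j)}-y\|^2,$$
and $1-\gamma-\eta=\gamma$. In the third case, $y$ satisfies the first two conditions of (2.2), because $\|y-Vy\|\le\|t-y\|$. If it violates the last one, convexity gives $\langle\Phi'(y),y-\bar u\rangle>\varepsilon$. Since $\|y\|\le4$, condition (C3) then yields $\|t^+-\bar u\|^2\le\|y-\bar u\|^2-\varepsilon^2$. ∎

The lower bound uses the following mappings on $\mathbb R^d$. For $p\in\mathbb R^d$ and $\sigma\in(0,1)$, let
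$$S_{p,\sigma}x:=\{w:\ \langle x-w,w-p\rangle\ge0,\ \ \|x-w\|\ge\sigma\|x-p\|\}.\tag{2.5}$$

**Lemma 2.5.** *The mapping $S=S_{p,\sigma}$ is a $\sqrt{1-\sigma^2}$-contraction whose values are compact and contain $p$. Moreover, $Sp=\{p\}$ and $\operatorname{dist}(x,Sx)\ge\sigma\|x-p\|$. In particular, $Fix(S)=\{p\}$, and $S$ is $0$-demicontractive with the endpoint condition.*

*Proof.* We may take $p=0$. Put $\theta:=\sqrt{1-\sigma^2}$. Every $w\in Sx$ satisfies $\|w\|^2+\|x-w\|^2\le\|x\|^2$, so $\|w\|\le\theta\|x\|$. All claims except the contraction property now follow from (2.5).

Let $x\ne0$ and let $x'$ be arbitrary. Write $x'=\tau Ox$, where $\tau\ge0$ and $O$ rotates a plane containing $x$ and $x'$ and fixes its orthogonal complement. Then $\tau O$ maps $Sx$ into $Sx'$, and $\|\tau O-I\|=\|x'-x\|/\|x\|$. Hence $\operatorname{dist}(w,Sx')\le\theta\|x-x'\|$ for all $w\in Sx$. This also holds for $x=0$, since $0\in Sx'$. Exchanging $x$ and $x'$ completes the proof. ∎

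**Lemma 2.6** ([9, Theorem II.13]). *Let $X$ be an $n_1\times n_2$ matrix with independent standard Gaussian entries, and let $\tau\ge0$. Each of the events*
$$\|X\|>\sqrt{n_1}+\sqrt{n_2}+\tau,\qquad\min_{\|v\|=1}\|Xv\|<\sqrt{n_1}-\sqrt{n_2}-\tau$$
*has probability at most $e^{-\tau^2/2}$.*

**Lemma 2.7.** (i) *If $\xi$ is a standard Gaussian vector in $\mathbb R^h$ and $z\in\mathbb R^h$, then $\Pr(\|\xi-z\|\le\sqrt h/5)\le e^{-h}$.*

(ii) *Let $A'$ be an $h\times d$ matrix with independent centered Gaussian entries of variance $1/h$. Let $\rho>0$, and let $v_1,\dots,v_\nu$ be fixed vectors, each at distance at least $5\rho$ from the span of its predecessors. Then*
$$\Pr\big(\|A'v_i\|\le\rho\text{ for all }i\big)\le e^{-\nu h}.$$

*Proof.* On the centered ball of radius $\sqrt h$, the density of $\xi$ is at least $(2\pi e)^{-h/2}$. So this ball has volume at most $(2\pi e)^{h/2}$. The density never exceeds $(2\pi)^{-h/2}$, so the probability in (i) is at most $(\sqrt e/5)^h\le e^{-h}$.

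For (ii), condition on $A'v_1,\dots,A'v_{i-1}$. Then $A'v_i$ is distributed as a constant vector plus $\Delta\xi/\sqrt h$, where $\Delta\ge5\rho$ is the distance from $v_i$ to the span of its predecessors. Apply (i) for $i=1,\dots,\nu$ in turn. ∎

## 3. Complexity Analysis

We construct a random sequence of subspaces $E_k$, all contained in one proper subspace $E$, such that a method with little memory never proposes a direction almost orthogonal to the current $E_k$. The hard selections will be projections onto affine subspaces of $E_k^\perp$.

Let $r\ge1$, $K\ge2$ and $b$ be integers such that
$$b\ge64\,r\ln K,\qquad B\le Kb^2/128,\qquad d\ge32\,rKb.\tag{3.1}$$
In particular, $b>44$ and $K^r\le e^{b/64}$. Put
$$h:=Kb,\qquad\lambda:=210\sqrt{d/b},\qquad\rho_i:=\tfrac15\lambda^{i-r}\quad(1\le i\le r).$$

For each $i\in\{1,\dots,r\}$, divide the times $0,\dots,K^r-1$ into consecutive intervals of length $K^{i-1}$, called *periods of level $i$*. Choose independently the following matrices with independent centered Gaussian entries:

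- for each level $i$, a $2h\times d$ matrix $A_i$ with entries of variance $1/h$;
- for each period $J$, a $b\times2h$ matrix $\Gamma_J$ with entries of variance $1/b$.

The *probe* of level $i$ at time $k$ is $M_{i,k}:=\Gamma_JA_i$, where $J$ is the period of level $i$ that contains $k$. Let $E_k$ be the span of the rows of $M_{1,k},\dots,M_{r,k}$. It lies in the span $E$ of the rows of $A_1,\dots,A_r$.

An *observer* has states $s_k\in\{0,1\}^B$, with $s_0$ fixed, and produces unit vectors $u_k\in\mathbb R^d$ by the rules
$$u_k=U_k(s_k),\qquad s_{k+1}=F_k(s_k,M_{1,k},\dots,M_{r,k}),$$
where $U_k$ and $F_k$ are fixed Borel maps.

We shall use the fact that $K$ probes of one level leave half of the matrix of that level hidden. Given periods $J_1,\dots,J_K$ of level $i$, choose, as a Borel function of $\Gamma_{J_1},\dots,\Gamma_{J_K}$, an $h\times2h$ matrix $Z$ whose rows are orthonormal and orthogonal to the $h$ rows of these matrices. Call $A':=ZA_i$ the *hidden half*. Conditionally on all the $\Gamma_J$, the matrix $A'$ and the products $\Gamma_{J_1}A_i,\dots,\Gamma_{J_K}A_i$ are jointly Gaussian, and $A'$ is uncorrelated with these products. This gives the following.

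**(H)** *The matrix $A'$ has the law described in Lemma 2.7(ii), and $\|A'x\|\le\|A_ix\|$ for all $x$. It is independent of the family formed by all the $\Gamma_J$, all the $A_{i'}$ with $i'\ne i$, and $\Gamma_{J_1}A_i,\dots,\Gamma_{J_K}A_i$.*

**Lemma 3.1.** *Assume (3.1). Fix an observer and a period $J$ of level $i\ge2$. With probability at least $1-3e^{-b/32}$, for every $k\in J$ with $\|A_{i-1}u_k\|\le\rho_{i-1}$ there is $v\in\mathbb R^d$ such that*
$$\|u_k-v\|\le5\rho_{i-1}\qquad\text{and}\qquad\|A_iv\|\le2\|\Gamma_JA_iv\|.\tag{3.2}$$

*Proof.* Write $\rho:=\rho_{i-1}$, $R:=2^b$ and $\nu:=\lfloor b/16\rfloor\ge b/32$. Let $s^*$ be the state at the first time of $J$. It is a function of random matrices other than $\Gamma_J$.

For a state $s$ and a $b\times2h$ matrix $\Gamma$, run the observer through $J$ from the state $s$, with the probe of level $i$ replaced by $\Gamma A_i$ and all other probes unchanged. Denote the resulting vectors by $u_k(s,\Gamma)$, $k\in J$. Thus $u_k=u_k(s^*,\Gamma_J)$.

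*Step 1: rerunning the period.* Discard $\Gamma_J$, and take independent copies $\Gamma^1,\dots,\Gamma^R$ of it, independent of all the other matrices. Starting from the empty list, build a list of vectors in $R$ rounds. In round $j$, inspect the vectors $u=u_k(s^*,\Gamma^j)$, $k\in J$, in order. Append $u$ if $\|A_{i-1}u\|\le\rho$ and its distance from the span of the current list exceeds $5\rho$.

*Step 2: the list is short.* Let $\mathcal O$ be the event that the final list has at least $\nu$ members. Let $A'$ be the hidden half of $A_{i-1}$ for the $K$ periods of level $i-1$ contained in $J$. Condition on the family in (H) and on $\Gamma^1,\dots,\Gamma^R$. This does not change the law of $A'$.

For each fixed state $s$, the vectors $u_k(s,\Gamma^j)$ are now constants, because a run through $J$ involves $A_{i-1}$ only through those $K$ probes. Their number is at most $RK^r\le e^b\le e^{h/2}$.

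On $\mathcal O$, there are a state $s$ and an ordered $\nu$-tuple of these vectors that satisfies the separation hypothesis of Lemma 2.7(ii) and is mapped by $A'$ into the centered ball of radius $\rho$. A union bound over all states and all separated tuples gives
$$\Pr(\mathcal O)\le2^Be^{\nu h/2}e^{-\nu h}\le\exp\Big(\frac{Kb^2}{128}-\frac{Kb^2}{64}\Big)\le e^{-b/32}.$$
The union over states accounts for the dependence of $s^*$ on $A'$.

*Step 3: a typical round appends nothing.* Outside $\mathcal O$, fewer than $\nu$ rounds append a vector. By averaging, there is a nonrandom index $j$ such that
$$\Pr(\mathcal O\text{ occurs, or round }j\text{ appends a vector})\le e^{-b/32}+\nu/R\le2e^{-b/32}.\tag{3.3}$$
Let $W$ be the span of the vectors listed before round $j$, where only the first $\nu$ are kept if there are more. Outside the event in (3.3), every vector $u=u_k(s^*,\Gamma^j)$ with $\|A_{i-1}u\|\le\rho$ lies within $5\rho$ of $W$.

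The pair $(W,A_i)$ is independent of $\Gamma^j$, and $\dim A_iW\le b/16$. Apply Lemma 2.6, with $\tau=\sqrt b/4$, to the restriction of $\sqrt b\,\Gamma^j$ to $A_iW$. Except with probability $e^{-b/32}$,
$$\|\Gamma^jA_iv\|\ge\tfrac12\|A_iv\|\qquad\text{for all }v\in W.$$
This proves the assertion with $\Gamma^j$ in place of $\Gamma_J$. Since $j$ is nonrandom, this replacement does not change the joint law of the matrices. ∎

**Lemma 3.2.** *Assume (3.1). For every observer, with probability at least $1-8e^{-b/64}$,*
$$\|\mathcal P_{E_k}u_k\|\ge\lambda^{-r}\qquad\text{for all }0\le k<K^r.$$

*Proof.* Consider the following events.

- (a) $\|A_i\|\le3\sqrt{d/h}$ for every level $i$.
- (b) $\|\Gamma_J\|\le3\sqrt K$ for every period $J$.
- (c) $\|A_1u_k\|\le2\|M_{1,k}u_k\|$ for every $k$.
- (d) The conclusion of Lemma 3.1 holds for every period of level at least $2$.
- (e) $\|A_ru_k\|>\frac15$ for every $k$.

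By Lemma 2.6, each instance of (a) fails with probability at most $e^{-d/2}$, and each instance of (b) with probability at most $e^{-b/2}$. The vector $A_1u_k$ is independent of $\Gamma_{\{k\}}$, so by the same lemma each instance of (c) fails with probability at most $e^{-b/32}$.

There are exactly $K$ periods of level $r$. By (H), every $u_k$ is independent of the corresponding hidden half of $A_r$. Lemma 2.7(ii), with $\nu=1$ and $\rho=\frac15$, shows that each instance of (e) fails with probability at most $e^{-h}$.

There are at most $K^r$ levels and at most $2K^r$ periods, of which at most $K^r$ have level at least $2$. Hence (a)–(e) all hold except with probability $8K^re^{-b/32}\le8e^{-b/64}$.

Suppose that they hold and that $\|\mathcal P_{E_k}u_k\|<\lambda^{-r}$ for some $k$. By (a) and (b), $\|A_i\|\le3\sqrt{d/b}$ and $\|M_{i,k}\|\le9\sqrt{d/b}$. The rows of $M_{i,k}$ lie in $E_k$, so
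$$\|M_{i,k}u_k\|\le9\sqrt{d/b}\,\lambda^{-r}\le\rho_1/4\le\rho_i/4\qquad(1\le i\le r).$$
We show by induction that $\|A_iu_k\|\le\rho_i$. For $i=1$ this follows from (c). If it holds for $i-1$, then (d) provides $v$ as in (3.2), and
$$\begin{aligned}\|A_iu_k\|&\le2\|M_{i,k}v\|+\|A_i\|\,\|u_k-v\|\\&\le2\|M_{i,k}u_k\|+\big(2\|M_{i,k}\|+\|A_i\|\big)\|u_k-v\|\\&\le\tfrac12\rho_i+105\sqrt{d/b}\,\rho_{i-1}=\rho_i.\end{aligned}$$
For $i=r$ this contradicts (e). ∎

We can now prove the lower bound. Put
$$\Lambda:=\frac{d^2}{\max\{B,\ d\ln d\}}.$$

**Theorem 3.3.** *Let $\sigma\in(0,1)$, and let $r\ge1$ and $n\ge0$ be integers such that*
$$(\Lambda/r)^r\ge\sigma^{-2}\qquad\text{and}\qquad n+1\le\frac{\sigma^{-2}}{(2^{28}r)^r}.\tag{3.4}$$
*For every method with $B$ bits that makes $n$ calls to one mapping on $\mathbb R^d$, there are a point $p$ with $\|p\|\le1$ and selections $(\pi_k)$ of $S_{p,\sigma}$ for which*
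$$\Pr\big(\|q_n-p\|>\tfrac1{10}\big)\ge1-\tfrac1d.$$

*Proof.* *Step 1: parameters.* Put
$$X:=\frac{(25\sigma^2)^{-1/r}}{2^{22}r},\qquad K:=\lfloor X\rfloor,\qquad b:=\Big\lfloor\frac d{32rK}\Big\rfloor.$$
The second condition in (3.4) gives $(X/2)^r\ge n+1$. Hence $K\ge2$ and $K^r\ge n+1$. The first gives $2^{22}r^2K\le\Lambda\le d/\ln d$. Therefore $K\le d$, and
$$b\ge\frac d{64rK}\ge2^{16}r\ln d,\qquad\frac{Kb^2}{128}\ge\frac{d^2}{2^{19}r^2K}\ge\frac{d^2}\Lambda\ge B.$$
Thus (3.1) holds. Moreover, $\lambda^2\le210^2\cdot64\,rK\le2^{22}rX$, so
$$5\sigma\le\lambda^{-r}\le\tfrac1{210}.\tag{3.5}$$

*Step 2: the ideal run.* Fix a unit vector $z\in\mathbb R^d$. Almost surely $z\notin E$, and then the affine subspaces
$$L_k:=\{x\in E_k^\perp:\langle x,z\rangle=\tfrac12\}$$
are nonempty. If $z\in E_k$, put $L_k:=\mathbb R^d$ instead. In the *ideal run*, the method receives $w_k:=\mathcal P_{L_k}q_k$.

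For each fixed seed, this run defines an observer: take $u_k:=q_k/\|q_k\|$, with $u_k:=z$ if $q_k=0$ or $k>n$. By Lemma 3.2 and (3.5), except with probability $8e^{-b/64}$,
$$\operatorname{dist}(q_k,L_k)\ge\max\{\tfrac12-\|q_k\|,\ 5\sigma\|q_k\|\}\ge\sigma(1+\|q_k\|)\qquad(0\le k\le n).\tag{3.6}$$
For the last inequality, use the first term of the maximum if $\|q_k\|\le\frac14$, and the second otherwise.

*Step 3: the fixed point.* Stack $\sqrt hA_1,\dots,\sqrt hA_r$ into a standard Gaussian matrix $A$. It has $2hr\le d/16$ rows. Apply Lemma 2.6 with $\tau=\sqrt d/16\ge1$ to $Az$ and to $A^{\mathsf T}$. Except with probability $2e^{-d/512}$, we have $\|Az\|\le\frac6{16}\sqrt d$, and all singular values of $A^{\mathsf T}$ are at least $\frac{11}{16}\sqrt d$. In that case $\|\mathcal P_Ez\|\le\frac6{11}$.

Let $Y:=E^\perp\cap z^\perp$, which has dimension $f\ge d/2$. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^d$, independent of the matrices and of the seed. Define
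$$p:=\frac{\mathcal P_{E^\perp}z}{2\|\mathcal P_{E^\perp}z\|^2}+\frac{\mathcal P_Y\zeta}{2\sqrt f}.$$
Then $p\in L_k$ for all $k$, and the first summand is orthogonal to $Y$. By Lemma 2.6, $\|\mathcal P_Y\zeta\|\le\frac32\sqrt f$ except with probability $e^{-f/32}$. Outside these exceptional events,
$$\|p\|^2\le\tfrac{121}{340}+\tfrac9{16}<0.96^2.\tag{3.7}$$
The ideal run does not involve $\zeta$. Projecting onto $Y$ and using Lemma 2.7(i), we find that, except with probability $e^{-f}$,
$$\|q_n-p\|>\tfrac1{10}.\tag{3.8}$$
Since $d\ge64b$, the statements (3.6)–(3.8) hold together with probability at least $1-12e^{-b/64}\ge1-1/d$.

*Step 4: the selections.* Define $\pi_k(x):=\mathcal P_{L_k}x$ if this point belongs to $S_{p,\sigma}x$, and $\pi_k(x):=p$ otherwise. These are selections of $S_{p,\sigma}$, and they do not depend on the seed.

Suppose that (3.6)–(3.8) hold. In the ideal run, $\langle q_k-w_k,w_k-p\rangle=0$ because $p\in L_k$, and
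$$\|q_k-w_k\|\ge\sigma(1+\|q_k\|)\ge\sigma\|q_k-p\|.$$
Hence $w_k=\pi_k(q_k)$ for all $k<n$. By induction on $k$, the run against $(\pi_k)$ is the ideal run, so its output satisfies (3.8). By Fubini's theorem, we can fix the matrices and $\zeta$ so that (3.6)–(3.8) hold with probability at least $1-1/d$ over the seed. ∎

The next theorem places this bound beside the upper bounds. Parts (i) and (ii) adapt classical methods [14, 15, 17]. Parts (iii) and (iv) are the new assertions.

**Theorem 3.4.** *Consider problem (1.2) in $\mathbb R^d$ under (C1)–(C3), in the model of Definition 2.3. Let $\varepsilon\in(0,\frac12]$ and $L:=\ln\frac1\varepsilon$. There is a constant $c_0$, depending only on $N$ and $\eta$, such that:*

(i) *if $B\ge c_0dL$, then $\mathcal N(d,B,\varepsilon)\le c_0\varepsilon^{-2}$, and a rounded iteration of (2.3) attains this bound;*

(ii) *if $B\ge c_0d^2L^2$, then $\mathcal N(d,B,\varepsilon)\le c_0dL$.*

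*In the other direction:*

(iii) *for all $a,\delta>0$ there is $c=c(a,\delta)>0$ such that*
$$\mathcal N(d,B,\varepsilon)\ge c\,\varepsilon^{-2}-1\qquad\text{whenever }B\le d^{2-\delta}\text{ and }\varepsilon\ge d^{-a};$$

(iv) *for every $\kappa\ge1$ there is $\varepsilon_0=\varepsilon_0(\kappa)>0$ such that*
$$\mathcal N(d,B,\varepsilon)\ge\varepsilon^{-2+2/\kappa}\qquad\text{whenever }\varepsilon\le\varepsilon_0\text{ and }\max\{B,d\ln d\}\le d^2/L^{\kappa+1}.$$

*Proof.* Put $\beta:=\gamma\varepsilon$. In (i) and (ii), each step (2.3) takes at most $N$ calls, and the output is the candidate with the least value of $\Phi$. This output is an $\varepsilon$-solution as soon as some candidate is one.

(i) Start from $t_0=0$. Obtain $t_{k+1}$ by projecting $t_k^+$ onto the unit ball and rounding to a fixed $(\beta^2/10)$-net of that ball. The net can be chosen with at most $(1+20/\beta^2)^d$ points. Rounding increases the squared distance to $\bar u$ by at most $\beta^2/2$. By Lemma 2.4, this squared distance falls by at least $\beta^2/2$ at each step until some candidate is an $\varepsilon$-solution. So this happens within $2\beta^{-2}+1$ steps. The method stores $t_k$, the iterate that produced the best candidate, and the current index $j$. These take $O(dL)$ bits.

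(ii) Let $C_0$ be the centered ball of radius $2$, and let $t_k$ be the centroid of $C_k$. Let $g_k$ be the unit vector along $t_k-t_k^+$, chosen arbitrarily if $t_k^+=t_k$. Round it to a point $\tilde g_k$ of a $(\beta/6)$-net of the unit sphere, and put
$$C_{k+1}:=\{x\in C_k:\langle\tilde g_k,t_k-x\rangle\ge0\}.$$
Whenever (2.4) holds,
$$\langle g_k,t_k-\bar u\rangle\ge\frac{\beta^2+\|t_k-t_k^+\|^2}{2\|t_k-t_k^+\|}\ge\beta,$$
and so $\langle\tilde g_k,t_k-\bar u\rangle\ge\beta/2$. Until an $\varepsilon$-solution appears, $C_k$ therefore contains the ball of radius $\beta/2$ about $\bar u$. By Grünbaum's theorem [10], a cut through the centroid of a convex body leaves at most the fraction $1-1/e$ of its volume. Hence $3d\ln(4/\beta)+1$ steps suffice. The method stores the vectors $\tilde g_k$ and two indices, which take $O(d^2L^2)$ bits.

For (iii) and (iv), let $\varepsilon<\frac1{10}$ and $\sigma:=10\varepsilon$. Take $\mathcal D=Q=\mathbb R^d$, $G_1=G_2=0$, $\ell=I$, $\Phi=\frac18\|\cdot\|^2$ and $S_1=\dots=S_N=S_{p,\sigma}$, with the same selections for every $j$. For $\|p\|\le1$, Lemma 2.5 shows that (C1)–(C3) hold and that every $\varepsilon$-solution lies within $\frac1{10}$ of $p$. Since (3.4) forces $d>2$, Theorem 3.3 gives
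$$\mathcal N(d,B,\varepsilon)\ge\frac{\varepsilon^{-2}}{100\,(2^{28}r)^r}-1\qquad\text{whenever }(\Lambda/r)^r\ge\varepsilon^{-2}.\tag{3.9}$$

(iii) We may assume that $\delta<1$. Take $r:=\lfloor2a/\delta\rfloor+1$. For $d\ge d_0(a,\delta)$ we have $\Lambda\ge d^\delta$ and $(\Lambda/r)^r\ge d^{2a}\ge\varepsilon^{-2}$, so (3.9) applies. If $d<d_0$ or $\varepsilon\ge\frac1{10}$, then $\varepsilon^{-2}$ is bounded in terms of $a$ and $\delta$, and the claim is trivial for small $c$.

(iv) Take $r:=\lceil2L/(\kappa\ln L)\rceil$. For large $L$ we have $2^{28}r\le L/e$ and $e^r\ge200L$. Then
$$(\Lambda/r)^r\ge L^{\kappa r}\ge\varepsilon^{-2},\qquad(2^{28}r)^r\le L^re^{-r}\le L\varepsilon^{-2/\kappa}e^{-r}\le\tfrac1{200}\varepsilon^{-2/\kappa}.$$
By (3.9), $\mathcal N(d,B,\varepsilon)\ge2\varepsilon^{-2+2/\kappa}-1\ge\varepsilon^{-2+2/\kappa}$. ∎

## 4. Examples and Results

This section applies the lower bound to two standard problems and compares it with (1.3).

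**Example 4.1.** Let $\widehat Sx$ be the closed ball with center $p$ and radius $\theta\|x-p\|$, where $\|p\|\le1$. This is a $\theta$-contraction with compact convex values. Whatever the selections, the Picard iteration started at $0$ comes within $\frac1{10}$ of $p$ after $\lceil(\ln10)/(1-\theta)\rceil$ calls. Theorem 3.4(ii), with $\varepsilon=(1-\theta)/10$, achieves the same with $O(d\ln\frac{10}{1-\theta})$ calls.

For $\sigma^2=1-\theta^2$, every selection of $S_{p,\sigma}$ is a selection of $\widehat S$. Suppose that $(1-\theta)^{-1}\le d^a$. By Theorem 3.3, with $r$ depending only on $a$ and $\delta$, a method with $d^{2-\delta}$ bits needs at least $c(a,\delta)/(1-\theta)-1$ calls for this task in the worst case. In this range, no such method improves on the order of the Picard iteration.

For the feasibility problem, we modify Definition 2.3 as follows. An unknown convex set $C$ lies in the unit ball and contains a ball of radius $\varepsilon$. At time $k$, a query $x\notin C$ is answered by a unit vector $g_k(x)$ such that $\langle g_k(x),x-y\rangle>0$ for all $y\in C$. The maps $g_k$ are fixed in advance. The method succeeds if one of $q_0,\dots,q_n$ lies in $C$.

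**Corollary 4.2.** *Let $\varepsilon\in(0,\frac12)$, and let (3.4) hold with $\sigma=2\varepsilon$. For every feasibility method with $B$ bits and $n$ calls, there are a ball $C$ of radius $\varepsilon$ in the unit ball and maps $(g_k)$ for which it succeeds with probability at most $1/d$. Consequently, the lower bounds of Theorem 3.4(iii) and (iv) hold for the feasibility problem.*

*Proof.* Regard the method as one that receives $w_k$ and forms the unit vector along $q_k-w_k$. Apply the construction in the proof of Theorem 3.3, and let $C$ be the closed ball of radius $\varepsilon$ about $p$. By (3.5) and (3.7), it lies in the unit ball.

For $x\notin C$, let $g_k(x)$ be the unit vector along $x-\mathcal P_{L_k}x$ if $\operatorname{dist}(x,L_k)>\varepsilon$, and along $x-p$ otherwise. Since $p\in L_k$, this vector separates $x$ strictly from $C$ in both cases.

When (3.6) holds, the ideal run has $\operatorname{dist}(q_k,L_k)\ge2\varepsilon$ for all $k\le n$. The actual run therefore coincides with it and never meets $C$. The last assertion follows as in the proof of Theorem 3.4. ∎

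Table 1 lists the exponent of $1/\varepsilon$ in the lower bounds for the feasibility problem, up to $o(1)$, in the range $e^{-d^{o(1)}}\le\varepsilon\le d^{-\omega(1)}$. The entries come from (1.3) and Corollary 4.2.

**Table 1.** Exponents of $1/\varepsilon$. The subgradient method gives the upper bound $2$ in every row.

| Memory in bits | Deterministic [3] | Randomized [3] | Corollary 4.2 (both) |
|---|---|---|---|
| $d^{1.1}$ | 1.63 | 1.20 | 2 |
| $d^{1.25}$ | 1.20 | 0 | 2 |
| $d^{1.5}$ | 0.66 | none | 2 |
| $d^{1.9}$ | 0.10 | none | 2 |

**Remark 4.3.**

1. In the hard instances, $\Phi$ is a strongly convex quadratic and the mapping is a compact-valued contraction. Adding strong monotonicity and Lipschitz continuity of $\Phi'$, or demiclosedness, as in [1], therefore does not weaken the lower bound.
2. The proof needs selections that vary with time. We claim nothing for single-valued mappings, for nearest-point selections, or for the exact subgradient oracle considered in [17].
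3. Some restriction on $\varepsilon$ is necessary. The recursive cutting-plane method of [5] solves the feasibility problem with $O(dL)$ bits and $(O(L))^d$ calls, which is $\varepsilon^{-o(1)}$ as $\varepsilon\to0$ with $d$ fixed.
4. The constants have not been optimized.

## 5. Conclusions

For problem (1.2) with arbitrary selections and accuracy $\varepsilon\ge d^{-a}$, the worst-case number of calls has order $\varepsilon^{-2}$ for every memory size from $c_0d\ln\frac1\varepsilon$ to $d^{2-\delta}$ bits. It is $O(d\ln\frac1\varepsilon)$ once the memory reaches $c_0d^2\ln^2\frac1\varepsilon$ bits. In the first range, inertia, stored half-spaces, sketching and randomization can improve the worst case of the switching scheme (2.3) by a constant factor at most. We leave open the behavior for memory within polylogarithmic factors of $d^2$, and whether the same threshold holds for single-valued mappings.
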